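# $L^*$-Based Learning of Weighted Automata and Decision Trees under Persistent Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Active learners usually remove noise by repeating their queries. This fails when noise is persistent, that is, when each word has one random answer that never changes. Decision trees are known to be learnable under such noise for special input distributions. We show that they can be identified exactly in polynomial time, and hence learned under every distribution, at any error rate below $1/2$. More generally, we learn every bounded function computed by a real weighted automaton from counterexamples and one frozen sample per word. This covers disjoint DNF, unambiguous automata, tree ensembles and probabilistic automata, with no separation or conditioning assumption. We first give an $L^*$-based algorithm for an ideal teacher who supplies accurate values. We then run many copies of it, force them to ask mostly different queries, and estimate all their answers jointly. The resulting learner is deterministic and succeeds even if the counterexamples are chosen with full knowledge of the noise.

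## 1 Introduction

Angluin's $L^*$ algorithm [1] identifies a finite automaton from membership and equivalence queries. Its extension to weighted automata, also called multiplicity automata, is among the most general tools of exact learning. It learns every function whose Hankel matrix has small rank, including decision trees, disjoint DNF formulas and unambiguous automata [4,5].

These algorithms need correct answers. If errors are drawn afresh for each query, repetition removes them [24]. Repetition achieves nothing against an expert who stands by a wrong opinion, a service that caches its replies, or a program with a fixed random seed. Such *persistent* faults have been studied since the early 1990s [3,12,23]. For automata and decision trees, the published guarantees restrict the input distribution [14,16,23], allow missing answers but no wrong ones [8], or take time that grows with the number of errors [2,6]. As far as we know, it has remained open whether decision trees, let alone weighted automata, can be learned in polynomial time under an arbitrary distribution when a constant fraction of all answers is persistently wrong.

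We answer this question positively. A precedent for running $L^*$ on random answers is the algorithm of Tappler, Aichernig, Bacci, Eichlseder and Larsen for Markov decision processes [25]. They fill the table of $L^*$ with estimates, replace equality of rows by compatibility, and send behaviour that the table does not yet explain to a chaos state. A separate *refine* query supplies the estimates by resampling. We borrow these terms for analogous parts of our learner, whose refine query works without resampling. Two ideas make that possible.

1. A single frozen answer cannot in general be corrected, but most answers in *any* large set of words can. Almost all words of the set can be placed on the diagonals of square Hankel blocks, and low rank allows us to estimate these diagonals.
2. Copies of an $L^*$-style learner can be forced to ask nearly disjoint queries by giving each copy its own suffixes. If most answers are accurate, then some copy receives accurate answers only.

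The main result is Theorem 2. For every $f:\Sigma^*\to[-1,1]$ of Hankel rank $r$, it gives a uniformly accurate hypothesis in time polynomial in $r$ and the other natural parameters. Boolean targets are identified exactly, even under Massart noise. Theorem 4 replaces counterexamples by random words from an arbitrary distribution.

Section 2 fixes the model. Section 3 treats the ideal setting and Section 4 treats frozen samples. Section 5 applies the results to concrete classes. Sections 6 and 7 contain related work and conclusions.

## 2 Preliminaries

**Notation & Auxiliary Definitions.** Let $\Sigma$ be a finite alphabet and $\lambda$ the empty word. For a word $x$, we write $x_{\le i}$ for its prefix of length $i$ and $x_{>i}$ for the remainder. Prefixes and suffixes of $x$ include $\lambda$ and $x$. The operator, Frobenius and nuclear norms of a matrix are $\|\cdot\|_{\rm op}$, $\|\cdot\|_F$ and $\|\cdot\|_*$. We use the standard inequalities $|\langle A,A'\rangle|\le\|A\|_{\rm op}\|A'\|_*$ and $\|A\|_*\le\sqrt{\operatorname{rank}A}\,\|A\|_F$.

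**Weighted Automata.** A real weighted automaton with $r$ states computes $f(a_1\cdots a_n)=\iota^\top A_{a_1}\cdots A_{a_n}\omega$, where the $A_a$ are $r\times r$ matrices. The *rank* of a function $f$ is the real rank of its Hankel matrix $(f(uv))_{u,v\in\Sigma^*}$. It equals the least number of states of an automaton for $f$ [9]. Throughout, the target is a fixed function $f:\Sigma^*\to[-1,1]$ of rank at most $r$. Nothing is assumed about the size of its weights.

**Persistent Noise.**

**Definition 1 (Frozen Oracle).** A frozen oracle is a table $g:\Sigma^*\to\{-1,0,1\}$ that is generated once, before learning. A membership query $x$ returns $g(x)$. The table is of one of three kinds, known to the learner, each with a *margin* $\gamma\in(0,1]$.

- *Unbiased.* The $g(x)$ are independent and $\mathbb E\,g(x)=f(x)$. Here $\gamma=1$.
- *Logistic.* The $g(x)$ are independent and $\mathbb E\,g(x)=\tanh(\Lambda f(x))$ for a known integer $\Lambda\ge1$. Here $\gamma=e^{-2\Lambda}$.
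- *Boolean.* The target takes values $\pm1$. There are independent variables $\zeta(x)\in\{-1,0,1\}$ with $\mathbb E\,\zeta(x)\ge\gamma$. After seeing them, an adversary chooses any table with $f(x)g(x)\ge\zeta(x)$ for all $x$.

The Boolean kind includes random flips at rate $(1-\gamma)/2$, word-dependent flip rates up to this value (Massart noise), and random omissions. The following inequality is the only property of the oracle that our main theorem uses.

**Lemma 1.** Let $\Phi(z)$ be $z^2/2$, $\Lambda^{-1}\ln\cosh(\Lambda z)$ or $0$ for the three kinds respectively, and put $\ell_x(z)=\Phi(z)-g(x)z$. There are independent mean-zero variables $\xi(x)\in[-2,2]$ such that, for all words $x$ and all $z\in[-1,1]$,
$$\ell_x(z)-\ell_x(f(x))\ \ge\ \tfrac\gamma2\,(z-f(x))^2-\xi(x)\,(z-f(x)).\tag{1}$$

*Proof.* For the first two kinds, $\Phi''\ge\gamma$ on $[-1,1]$ and $\Phi'(f(x))=\mathbb E\,g(x)$. Taylor's theorem gives (1) with $\xi=g-\mathbb E\,g$.

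For the Boolean kind, omit the argument $x$. We have $f-z=f|z-f|$, so the left side of (1) equals
$$fg\,|z-f|\ \ge\ \gamma|z-f|+(\zeta-\mathbb E\zeta)|z-f|.$$
Since $|z-f|\ge(z-f)^2/2$, we may take $\xi=f\cdot(\zeta-\mathbb E\zeta)$. ∎

**Active Learning.** A hypothesis is a program that computes a function $h:\Sigma^*\to\mathbb Q$ in time polynomial in its own size and the length of the input.

**Definition 2 (Teacher).** An $\varepsilon$-teacher answers an equivalence query $\mathbf{eq}(h)$ either with *yes* or with a counterexample $(x,\sigma)$, where $\sigma=\pm1$ and $\sigma\,(f(x)-h(x))>\varepsilon$. It is *strict* if it says *yes* only when no counterexample exists. We write $m$ for an upper bound on the length of its counterexamples.

The learner's goal is to obtain *yes*. With a strict teacher, this means $|h(x)-f(x)|\le\varepsilon$ for every word. For a Boolean target, the usual equivalence query on $\operatorname{sign}h$, with $\operatorname{sign}0=1$, implements a $\frac12$-teacher. Indeed, a misclassified $x$ satisfies $\sigma(f(x)-h(x))\ge1$ for $\sigma=-\operatorname{sign}h(x)$. In this case *yes* means $\operatorname{sign}h=f$.

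## 3 Learning from Accurate Values

In this section, table entries are supplied with a small additive error. The learner has one unusual feature, which Section 4 will need. It receives a set $K$ of *claimed* suffixes, and it must make progress using new columns that end in a suffix not yet claimed.

**Parameters.** We use an integer $t\ge\max\{1024,|\Sigma|,1/\varepsilon\}$. It is *adequate* if also $t\ge\max\{r,m,1/\gamma\}$. Put
$$R=t^2,\qquad d=t^3+1,\qquad k=4d^2t^2,\qquad b=Rk(t+1),\qquad \eta=\frac1{16t^2bd}.$$
Here $R$ is the number of rounds, $d$ and $b$ will bound the dimensions of a table, and $\eta$ is the required accuracy.

**Observation Tables.** A table $\langle S,E,T\rangle$ consists of sets $S,E$ of words of length at most $t$, with $\lambda\in S$, and of rationals $T(u,v)\in[-1,1]$ for $u\in S\cup S\Sigma$ and $v\in E$. Its *cells* are the corresponding words $uv$. It is *accurate* if $|T(u,v)-f(uv)|\le\eta$ for all these $u,v$. The initial table has $S=\{\lambda\}$ and $E=\emptyset$, and is vacuously accurate.

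**Definition 3 (Compatible Run).** A compatible run on $y=a_1\cdots a_n$ is a sequence $c_0,\dots,c_n\in[-1,1]^S$ such that $c_0$ is the unit vector at $\lambda$ and
$$\Big|\sum_{s\in S}c_{i-1}(s)\,T(sa_i,v)-\sum_{s\in S}c_i(s)\,T(s,v)\Big|\le4d\eta\qquad(1\le i\le n,\ v\in E).$$

These constraints form a linear program. Fix a deterministic polynomial-time solver. Let $q(y)$ be the last vector $c_n$ of its solution, or $q(y)=\mathrm{chaos}$ if there is no solution.

**Definition 4 (Frontier).** Let $K$ be a finite suffix-closed set of words. Its frontier $W(K)$ consists of the words outside $K$ all of whose proper suffixes lie in $K$.

We have $W(\emptyset)=\{\lambda\}$ and $|W(K)|\le t|K|+1$. Adding a frontier word to $K$ preserves suffix-closedness. Every $x\notin K$ factors uniquely as $x=yw$ with $w\in W(K)$, where $w$ is the shortest suffix of $x$ outside $K$.

**Hypothesis Construction.** Given numbers $z_x$ for $x\in K$ and vectors $\beta_w\in\mathbb Q^S$ for $w\in W(K)$, define
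$$h(x)=\begin{cases}z_x&\text{if }x\in K,\\ \langle q(y),\beta_w\rangle&\text{if }x=yw,\ w\in W(K),\ q(y)\ne\mathrm{chaos},\\ 0&\text{otherwise.}\end{cases}\tag{2}$$
The intended value of $\beta_w$ is $F(w)=(f(sw))_{s\in S}$. We fit $\beta_w$ to counterexamples instead of querying $F(w)$. As a result, the size of the table does not depend on $|K|$.

**Learning Algorithm.** The ideal learner alternates between Algorithm 1 and filling its table with accurate values.

**Algorithm 1.** $\mathrm{Probe}(\langle S,E,T\rangle,K)$

1. Set all $z_x$ and $\beta_w$ to zero. Let $C_w$ be an empty list for each $w\in W(K)$.
2. Ask $\mathbf{eq}(h)$ for the hypothesis (2). On *yes*, stop learning and output $h$. Otherwise let $(x,\sigma)$ be the counterexample. If $|x|>t$, abort.
3. If $x\in K$, add $\sigma/t$ to $z_x$ and go to Step 2. Otherwise factor $x=yw$ with $w\in W(K)$.
4. If $q(y)=\mathrm{chaos}$, add all prefixes of $y$ to $S$ and return.
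5. Add $\sigma q(y)/(2dt)$ to $\beta_w$ and append $y$ to $C_w$. If $|C_w|<k$, go to Step 2.
6. Add to $E$ all words $y'w$ such that $y'$ is a suffix of a member of $C_w$. *Claim* $w$ by adding it to $K$, and return.

**Correctness & Termination.** Each update of $z_x$ reduces $|f(x)-z_x|$ by $1/t$, since $\varepsilon\ge1/t$. Therefore one call asks at most
$$t|K|+k|W(K)|+1\tag{3}$$
equivalence queries. A call adds at most $t$ words to $S$ or at most $k(t+1)$ words to $E$. Hence $|S|\le d$ and $|E|\le b$ during the first $R$ calls. These bounds hold even if the table is inaccurate.

**Theorem 1 (Termination with Accurate Tables).** Let $t$ be adequate. Start from the initial table and call Probe repeatedly, with an arbitrary finite suffix-closed set $K$ in each call. If the table is accurate at the start of every call, then the teacher says *yes* within $R$ calls.

The proof needs three lemmas. We say that $S$ *spans* a word $u$ if some $c\in[-1,1]^S$ satisfies
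$$\Big|f(uv)-\sum_{s\in S}c(s)f(sv)\Big|\le\eta\quad\text{for all }|v|\le t+1.$$
Symmetrically, $E$ *spans* $v$ if some $c\in[-1,1]^E$ satisfies $|f(uv)-\sum_{e\in E}c(e)f(ue)|\le\eta$ for all $|u|\le t+1$.

**Lemma 2.** For adequate $t$, there is a function $\mathrm{pot}(S,E)\ge0$, monotone in both sets, with the following properties.

(a) It grows by at least $1$ when a word of length at most $t$ is added to $S$ or to $E$ and that set did not span it.

(b) It is smaller than $R$ if $|S|\le d$ and $|E|\le b$.

*Proof.* Restrict the Hankel matrix to rows and columns of length at most $t+1$, and let $r'\le t$ be its rank. Choose an $r'\times r'$ submatrix $A=(f(u_iv_j))$ of largest absolute determinant. Put $\varphi(u)=(f(uv_j))_j$ and $\psi(v)=A^{-1}(f(u_iv))_i$, padded with zeros to vectors in $\mathbb R^t$. If $r'=0$, both vectors are zero. Then $f(uv)=\langle\varphi(u),\psi(v)\rangle$. All coordinates lie in $[-1,1]$, for $\psi$ by Cramer's rule. Both vectors thus have Euclidean norm at most $\sqrt t$.

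With $\mu=\eta^2/t$, define
$$G_S=\mu I+\sum_{s\in S}\varphi(s)\varphi(s)^\top,\qquad G_E=\mu I+\sum_{e\in E}\psi(e)\psi(e)^\top,$$
$$\mathrm{pot}(S,E)=\log_2\det(G_S/\mu)+\log_2\det(G_E/\mu).$$
This function is nonnegative and monotone.

For (a), let $p=\varphi(u)$, $c(s)=\varphi(s)^\top G_S^{-1}p$ and $p'=\mu G_S^{-1}p$. Then
$$p=\sum_sc(s)\varphi(s)+p',\qquad \sum_sc(s)^2+\|p'\|^2/\mu=p^\top G_S^{-1}p.$$
If $p^\top G_S^{-1}p\le1$, then $|c(s)|\le1$ and $|\langle p',\psi(v)\rangle|\le\sqrt{\mu t}=\eta$, so $S$ spans $u$. An unspanned word, which is necessarily outside $S$, therefore multiplies the determinant by $1+p^\top G_S^{-1}p>2$. The argument for $E$ is the same.

For (b), apply the inequality of arithmetic and geometric means to the eigenvalues. As $d\le b$, this gives $\mathrm{pot}\le2t\log_2(1+b/\mu)$. From $d\le2t^3$ we obtain $b\le32t^{11}$ and $1/\eta\le2^{10}t^{16}$, so $b/\mu\le2^{25}t^{44}$. Hence $\mathrm{pot}\le2t(26+44\log_2t)<t^2$ for $t\ge1024$. ∎

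In the next two lemmas, the table is accurate, $|S|\le d$ and $|E|\le b$.

**Lemma 3.** If $S$ spans every prefix of $y$, then $q(y)\ne\mathrm{chaos}$.

*Proof.* Let $y=a_1\cdots a_n$ and let $c_i$ be spanning coefficients for $y_{\le i}$, with $c_0$ the unit vector at $\lambda$. For $v\in E$ we have $|a_iv|\le t+1$. Both sums in Definition 3 are therefore within $(d+1)\eta$ of $f(y_{\le i}v)$. They differ by at most $2(d+1)\eta\le4d\eta$. ∎

**Lemma 4.** Let $|yw|\le t$ and $q(y)\ne\mathrm{chaos}$. If $E$ spans $y'w$ for every suffix $y'$ of $y$, then
$$|f(yw)-\langle q(y),F(w)\rangle|\le\frac1{2t}.\tag{4}$$

*Proof.* Let $c_0,\dots,c_n$ be the computed run on $y=a_1\cdots a_n$, and put
$$\theta_i(v)=\sum_sc_{i-1}(s)f(sa_iv)-\sum_sc_i(s)f(sv).$$
For $v\in E$, compatibility and accuracy give $|\theta_i(v)|\le6d\eta$.

Let $v_i=y_{>i}w$, and let $c'\in[-1,1]^E$ be spanning coefficients for $v_i$. The function $\theta_i$ combines at most $2d$ Hankel rows, indexed by words of length at most $t+1$, with coefficients in $[-1,1]$. Hence
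$$|\theta_i(v_i)|\le\Big|\sum_{e\in E}c'(e)\theta_i(e)\Big|+2d\eta\le8bd\eta.$$
Since $a_iv_i=v_{i-1}$, the sum $\sum_{i=1}^n\theta_i(v_i)$ telescopes to $f(yw)-\langle c_n,F(w)\rangle$. Its absolute value is at most $8tbd\eta=1/(2t)$. ∎

*Proof of Theorem 1.* No call aborts, because $t\ge m$. By Lemma 2, it suffices to show that each of the first $R$ calls, if it returns, adds an unspanned word.

*Case 1.* The call returns in Step 4. By Lemma 3, one of the added prefixes was not spanned.

*Case 2.* The call returns in Step 6. Suppose that all added columns were already spanned. Then (4) holds for every $y\in C_w$. Before each of the $k$ updates of $\beta_w$, we thus had $\sigma\langle q(y),F(w)-\beta_w\rangle>1/(2t)$. Since $\|q(y)\|^2\le d$, the update reduced $\|F(w)-\beta_w\|^2$ by more than
$$\frac2{2dt}\cdot\frac1{2t}-\frac d{(2dt)^2}=\frac1{4dt^2}.$$
The initial value was at most $d$, so $k=4d^2t^2$ such updates are impossible. ∎

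## 4 Learning from Frozen Samples

A frozen oracle cannot guarantee an accurate table. We therefore introduce a weaker query, describe a learner that uses it, and then implement it.

**Queries.** A *refine* query $\mathbf{rfq}_{\alpha,\eta}(X)$ takes a finite set $X$ of words of length at most $L=2t+1$ and returns estimates $\hat f:X\to[-1,1]$. Its parameters $\alpha,\eta$ may be the reciprocals of any positive integers. Put
$$B=\Big(\frac{272\,t^3}{\alpha\eta}\Big)^2,\qquad N=N(\alpha,\eta)=(L+1)^2\,t\,B^2.$$

**Definition 5 (Reliability).** The refine query is reliable if, for every such $X$, at most $\alpha|X|+N$ words $x\in X$ have $|\hat f(x)-f(x)|>\eta$.

The learner is not told which estimates are wrong. Moreover, $N$ exceeds the size of a table, so all estimates for a single table may be wrong.

### 4.1 Learner Implementation

Let $\eta$ be as in Section 3. A table has at most $P=d(t+1)b$ cells. Put
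$$\alpha=\frac1{4R(t+1)P},\qquad J=4R(t+1)\,N(\alpha,\eta).$$
The learner maintains $J$ tables that share one set of claimed suffixes.

**Algorithm 2.** Phase $t$ of $L^*_{\rm frozen}$

1. Create $J$ initial tables and set $K=\emptyset$.
2. Repeat $R$ times:
   - (a) For $j=1,\dots,J$ in turn, call Probe on table $j$ with the current $K$. If the call aborts, end the phase.
   - (b) Let $X$ be the set of all cells of all tables, and let $\hat f=\mathbf{rfq}_{\alpha,\eta}(X)$.
   - (c) In every table, set $T(u,v)=\hat f(uv)$.

The full algorithm starts at the least permitted $t$. It doubles $t$ after every phase that ends without *yes*. It needs no knowledge of $r$ or $m$, or of the error rate of a Boolean oracle.

**Lemma 5.** At any time, each word is a cell of at most $t+1$ tables.

*Proof.* By Step 6 of Probe, every column of table $j$ ends in a word claimed by table $j$. The same then holds for every cell of that table. A word is claimed at most once, because it enters $K$, which is disjoint from $W(K)$. Claimed words have length at most $t$, and any word has at most $t+1$ suffixes of such lengths. ∎

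### 4.2 Teacher Implementation

We now implement the refine query using membership queries to $g$ alone.

**Definition 6 (Block).** A block consists of $B$ distinct words $u_1,\dots,u_B$ of a common length and $B$ distinct words $v_1,\dots,v_B$ of a common length, with $|u_1v_1|\le L$. Its *diagonal* is the set $\{u_iv_i:1\le i\le B\}$.

The $B^2$ words $u_iv_j$ of a block are distinct, so their noise variables $\xi(u_iv_j)$ are independent.

**Lemma 6.** Every set $X$ of more than $N$ words of length at most $L$ contains the diagonal of a block. Such a block can be found in polynomial time.

*Proof.* Consider each length $n$ that occurs in $X$ and each cut $p\in\{0,\dots,n\}$. Greedily select a maximal subset of the length-$n$ words of $X$ whose prefixes $x_{\le p}$ are distinct and whose suffixes $x_{>p}$ are distinct. If one of these subsets has at least $B$ members, it gives a block.

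Otherwise, fix $n$ and let $U_p$ and $V_p$ be the prefixes and suffixes selected at cut $p$. Each of these sets has fewer than $B$ members. By maximality, each length-$n$ word $x\in X$ satisfies $x_{\le p}\in U_p$ or $x_{>p}\in V_p$, for every $p$.

Since $U_0=\{\lambda\}$, there is a largest $p$ with $x_{\le p}\in U_p$. Either $p=n$ and $x\in U_n$, or $x\in U_p\,\Sigma\,V_{p+1}$. Thus $X$ has at most $B+n|\Sigma|B^2\le(L+1)tB^2$ words of length $n$. Summing over $n$ gives $|X|\le N$, a contradiction. ∎

**Refine Query.** Put $\nu=16t\sqrt B$.

**Algorithm 3.** $\mathbf{rfq}_{\alpha,\eta}(X)$

1. Sort $X$. While more than $N$ words remain:
   - (a) Find a block whose diagonal consists of remaining words, and query all $g(u_iv_j)$.
   - (b) Compute a rational matrix $\hat M\in[-1,1]^{B\times B}$ that minimises, up to additive error $\nu$, the function
   $$Y\mapsto\sum_{i,j}\ell_{u_iv_j}(Y_{ij})+2\nu\|Y\|_*\qquad\text{on }[-1,1]^{B\times B}.$$
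   - (c) Set $\hat f(u_iv_i)=\hat M_{ii}$ for all $i$, and remove the diagonal.
2. Set $\hat f(x)=0$ for the remaining words.

The objective in Step 1(b) is convex, has a polynomial Lipschitz constant on the cube, and can be evaluated to any given precision in polynomial time. The ellipsoid method therefore performs this step in deterministic polynomial time [15]. Algorithm 3 runs in time $\mathrm{poly}(|X|,t,1/\alpha,1/\eta)$. For a fixed table $g$ and fixed parameters, its output depends only on the set $X$.

### 4.3 Convergence of $L^*_{\rm frozen}$

**Theorem 2 (Learning under Persistent Noise).** Let $f:\Sigma^*\to[-1,1]$ have rank at most $r$, let $g$ be a frozen oracle with margin $\gamma$, and fix $m$ and $\varepsilon,\delta\in(0,1)$. With probability at least $1-\delta$ over the noise, the following holds simultaneously for all $\varepsilon$-teachers whose counterexamples have length at most $m$. The deterministic algorithm $L^*_{\rm frozen}$ obtains *yes* in time
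$$\mathrm{poly}\big(r,\ m,\ |\Sigma|,\ 1/\gamma,\ 1/\varepsilon,\ \log(1/\delta)\big).$$

**Proof Structure.** We first bound the noise on all blocks at once. After that, no probabilistic reasoning about the learner or the teacher is needed. Next, we bound the estimation error on the diagonal of a block, which proves reliability. Finally, we count the tables that ever become inaccurate.

**Reliability of Refine Queries.**

**Theorem 3 (Reliability).** For adequate $t$ and any fixed $\alpha,\eta$, Algorithm 3 is reliable with probability at least $1-2^{-t}$.

**Lemma 7.** With probability at least $1-2^{-t}$, the matrix $Z=(\xi(u_iv_j))_{i,j}$ of every block satisfies $\|Z\|_{\rm op}\le\nu$.

*Proof.* Fix a block and unit vectors $p,p'\in\mathbb R^B$. The terms $p_ip'_jZ_{ij}$ are independent, have mean zero, and lie in intervals of length $4|p_ip'_j|$. Hoeffding's inequality gives $\Pr[p^\top Zp'>\nu/2]\le e^{-\nu^2/32}$.

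The unit sphere has a $\frac14$-net with at most $9^B$ points, and $\|Z\|_{\rm op}$ is at most twice the maximum of $p^\top Zp'$ over pairs of net points. There are at most $(L+1)^2t^{LB}$ blocks. The total failure probability is therefore at most
$$(L+1)^2\cdot t^{LB}\cdot81^B\cdot e^{-8t^2B}\ \le\ e^{(1+3+1-8)t^2B}\ \le\ 2^{-t}.\qquad∎$$

**Lemma 8.** Let $t$ be adequate. If a block has $\|Z\|_{\rm op}\le\nu$, then
$$\sum_{i=1}^B|\hat M_{ii}-f(u_iv_i)|\le272\,t^3\sqrt B.$$

*Proof.* The matrix $M=(f(u_iv_j))$ lies in the cube and has rank at most $t$. Put $\Delta=\hat M-M$. Sum (1) over the block and compare the objective at $\hat M$ and at $M$. Using $\langle Z,\Delta\rangle\le\nu\|\Delta\|_*$, we get
$$\tfrac\gamma2\|\Delta\|_F^2-\nu\|\Delta\|_*\ \le\ 2\nu\big(\|M\|_*-\|\hat M\|_*\big)+\nu.\tag{5}$$

Let $\Pi$ and $\Pi'$ be the orthogonal projections onto the column space and the row space of $M$. Put $\Delta_2=(I-\Pi)\Delta(I-\Pi')$ and $\Delta_1=\Delta-\Delta_2$. Then $\operatorname{rank}\Delta_1\le2t$ and $\|\Delta_1\|_F\le\|\Delta\|_F$. The matrices $M$ and $\Delta_2$ have orthogonal row spaces and orthogonal column spaces, so $\|M+\Delta_2\|_*=\|M\|_*+\|\Delta_2\|_*$. Consequently,
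$$\|\hat M\|_*\ \ge\ \|M\|_*+\|\Delta_2\|_*-\|\Delta_1\|_*\ \ge\ \|M\|_*+\|\Delta\|_*-2\sqrt{2t}\,\|\Delta\|_F.$$
Substituting this into (5) and maximising a quadratic gives
$$\nu\|\Delta\|_*\ \le\ \nu+4\nu\sqrt{2t}\,\|\Delta\|_F-\tfrac\gamma2\|\Delta\|_F^2\ \le\ \nu+\frac{16t\nu^2}\gamma.$$
As $1/\gamma\le t$, we obtain $\|\Delta\|_*\le17t^2\nu=272\,t^3\sqrt B$.

Finally, $\sum_i|\Delta_{ii}|$ is the inner product of $\Delta$ with a diagonal sign matrix, so it is at most $\|\Delta\|_*$. ∎

*Proof of Theorem 3.* On the event of Lemma 7, Lemma 8 applies to every block. At most $272t^3\sqrt B/\eta=\alpha B$ words of each diagonal have error above $\eta$. The diagonals used by Algorithm 3 are disjoint subsets of $X$, and they cover all but at most $N$ words. ∎

**Putting Everything Together.**

*Proof of Theorem 2.* In phase $t$ we have $|K|\le JR$. By (3), the phase asks $\mathrm{poly}(t)$ equivalence queries. All its linear and convex programs have polynomial size, so it takes time $\mathrm{poly}(t)$ whatever the oracle answers.

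Consider the first value $t$ of the doubling sequence that is adequate and at least $\log_2(1/\delta)$. By Theorem 3, its refine query is reliable with probability at least $1-\delta$. This event does not depend on the teacher. Assume that it occurs, and suppose that the phase is reached and ends without *yes*. No call aborts, so all $R$ rounds are completed.

In each round, $|X|\le JP$. By reliability and Lemma 5, the number of tables that are inaccurate after Step 2(c) is at most
$$(t+1)(\alpha JP+N)=\frac J{4R}+\frac J{4R}=\frac J{2R}.$$
Over $R$ rounds, at most $J/2$ tables are ever inaccurate. Some table is therefore accurate at the start of all its $R$ calls. This contradicts Theorem 1, which allows $K$ to change arbitrarily between calls. ∎

### 4.4 Equivalence Queries by Sampling

We can also work without any source of correct labels. Let $\mathcal D$ be an arbitrary distribution on words of length at most $m$, sampled independently of $g$.

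Words of large probability must then be excepted. To see this, compare the target $f\equiv-1$ with the target that differs from it at a single word $x_0$, which has rank at most $|x_0|+2$. At flip rate $1/4$, the two distributions of $g$ have total variation distance $1/2$. Every learner thus misclassifies $x_0$ with probability at least $1/4$ for one of the two targets.

**Theorem 4 (Distribution-Free Learning).** Given $r,m,\gamma,\varepsilon,\delta$, there are a threshold $\kappa>0$ and a learner such that $1/\kappa$ and the running time are $\mathrm{poly}(r,m,|\Sigma|,1/\gamma,1/\varepsilon,1/\delta)$, and the following holds for every $\mathcal D$.

(a) From $g$ and unlabelled draws from $\mathcal D$, the learner finds, with probability at least $1-\delta$, a hypothesis with
$$\Pr_{x\sim\mathcal D}\big[\,|h(x)-f(x)|>\varepsilon\ \text{ and }\ \mathcal D(x)\le\kappa\,\big]\le\varepsilon.$$

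(b) Suppose it also receives independent labelled examples $(x,g')$ with $x\sim\mathcal D$ and $g'\in[-1,1]$. According to the kind of oracle, assume $\mathbb E[g'\mid x]=f(x)$, $\mathbb E[g'\mid x]=\tanh(\Lambda f(x))$ or $f(x)\,\mathbb E[g'\mid x]\ge\gamma$. Then the condition $\mathcal D(x)\le\kappa$ can be dropped.

*Proof.* (a) Take the least adequate $t$ with $t\ge3/\varepsilon$ and $2^{-t}\le\delta/5$. Let $Q=\mathrm{poly}(t)$ bound the number of equivalence queries in phase $t$. Choose a polynomially bounded $n>Q$ with
$$(2n+1)^Qe^{-\varepsilon(n-Q)}\le\delta/5.$$
Put
$$\alpha'=\frac1{\lceil10n/\delta\rceil},\qquad N'=N(\alpha',1/t),\qquad n'=\frac{N'}{\alpha'},\qquad \kappa=\frac\delta{5nn'}.$$
With probability at least $1-2\delta/5$, both $\mathbf{rfq}_{\alpha',1/t}$ and the refine query of phase $t$ are reliable. Fix such a table $g$.

Draw $x_1,\dots,x_{n'}$ from $\mathcal D$ and compute $\hat f=\mathbf{rfq}_{\alpha',1/t}(\{x_1,\dots,x_{n'}\})$. Call an index $i$ *single* if $x_i$ was drawn only once. Run phase $t$ for at most $Q$ queries with the following teacher. It looks for a single $i\le n$ with $|\hat f(x_i)-h(x_i)|>2\varepsilon/3$ and returns $x_i$ with the sign of this difference. If there is none, it says *yes*.

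Let $A_h$ be the set of words whose probability is bounded in (a). Each of the following events has probability at most $\delta/5$.

1. *Some single $i\le n$ has $|\hat f(x_i)-f(x_i)|>1/t$.* Single indices carry distinct words, so at most $\alpha'n'+N'=2\alpha'n'$ of all $n'$ indices are single and have such an error. The indices are exchangeable, because $\hat f$ depends only on the set of drawn words. The probability is therefore at most $2\alpha'n\le\delta/5$.
2. *Some $i\le n$ with $\mathcal D(x_i)\le\kappa$ is not single.* A union bound gives $nn'\kappa=\delta/5$.
3. *The learner poses an $h$ such that $\mathcal D(A_h)>\varepsilon$ but $A_h$ contains none of $x_1,\dots,x_n$.* There are at most $(2n+1)^Q$ sequences of at most $Q$ pairs of an index and a sign. For a fixed sequence of answers, the learner's next hypothesis depends only on the words at these indices. The other draws, at least $n-Q$ of them, are independent of it. If $\mathcal D(A_h)>\varepsilon$, they all miss $A_h$ with probability at most $e^{-\varepsilon(n-Q)}$. The choice of $n$ completes the union bound.

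Outside the first event, we have simulated an $\varepsilon/3$-teacher. By the proof of Theorem 2, the phase ends with *yes*. Outside the first two events, the accepted $h$ has no $x_i$ with $i\le n$ in $A_h$. Outside all three, $\mathcal D(A_h)\le\varepsilon$.

(b) Draw $n_2$ labelled examples. For every word seen at least $n_1$ times, overwrite $h$ by an estimate from its mean label. For the three kinds of oracle, this estimate is the mean itself, its preimage under $z\mapsto\tanh(\Lambda z)$ after clipping to $[-\tanh\Lambda,\tanh\Lambda]$, or its sign.

The inverse link is $1/\gamma$-Lipschitz on that interval. By Hoeffding's inequality, $n_1=O((\gamma\varepsilon)^{-2}\log(n_2/\delta))$ makes all these estimates $\varepsilon$-accurate with probability at least $1-\delta$. Choose a polynomially bounded $n_2$ with $n_2\kappa\ge2n_1+8\ln(1/(\kappa\delta))$. By a Chernoff bound, all of the at most $1/\kappa$ words of mass above $\kappa$ are then overwritten with probability at least $1-\delta$. Replacing $\delta$ by $\delta/3$ throughout proves the claim. ∎

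## 5 Case Studies

### 5.1 Decision Trees, Disjoint DNF and Unambiguous Automata

**Corollary 1.** Suppose that membership answers are flipped independently and persistently, each with probability at most $p<1/2$. The following classes are exactly learnable with equivalence queries in time polynomial in the listed parameters, $1/(1-2p)$ and $\log(1/\delta)$:

- decision trees with $s$ leaves over $n$ variables;
- disjoint DNF formulas with $s$ terms over $n$ variables;
- unambiguous automata with $s$ states over $\Sigma$, with counterexamples of length at most $m$.

They are also PAC learnable in polynomial time under every distribution, from these membership queries and random examples. The examples may themselves carry Massart noise of rate at most $p$.

*Proof.* Extend the indicator of a term by zero to words of length other than $n$. It is computed by a chain of $n+1$ states. A decision tree or disjoint DNF, extended by $-1$, equals twice a sum of at most $s$ such indicators, minus one. Its rank is at most $s(n+1)+1$. The learner answers queries of other lengths itself, and sets its Boolean hypotheses to $-1$ on these lengths.

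For an unambiguous automaton, $f$ is twice the number of accepting paths, minus one, so its rank is at most $s+1$. Apply Theorems 2 and 4(b) with $\gamma=1-2p$. ∎

Passing through deterministic automata would not give this result. Consider the tree that reads $\log_2s$ address bits and returns one of $s$ data bits. It has $2s$ leaves, but a deterministic automaton that reads the data bits first needs at least $2^s$ states.

### 5.2 Probabilistic Automata and Tree Ensembles

**Corollary 2.** Theorems 2 and 4 apply to the following targets.

- Let $p(x)$ be the acceptance probability of a probabilistic automaton with $s$ states, and let $g(x)=\pm1$ record the outcome of a single run on $x$. Then $f=2p-1$ is learnable, with $r=s+1$.
- Let $f:\{0,1\}^n\to[-1,1]$ be a weighted sum of regression trees with $s$ leaves in total, observed through an unbiased or logistic frozen oracle. Then $f$ is learnable, with $r=s(n+1)$.

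*Proof.* A probabilistic automaton is a weighted automaton, and the constant adds one state. An ensemble is a linear combination of $s$ term indicators. In the second case, extend $f$ and $g$ by zero to other lengths. ∎

A probabilistic automaton can have infinitely many distinct Hankel rows, arbitrarily close to each other. No gap between them is required.

### 5.3 Language Models with a Fixed Seed

Consider a distribution on binary texts of length $m$ with $\Pr(1\mid y)=\frac12(1+\tanh(\Lambda f(y)))$ and $|f|\le1$. It has *logit rank* at most $\rho$ if, for each $p<m$, the matrix $(f(uv))_{|u|=p,\,|v|<m-p}$ has rank at most $\rho$ [13]. We model a fixed seed by one frozen next token for each prefix, drawn independently across prefixes.

**Corollary 3.** From such a sampler and independent texts of the model, one can learn the model to total variation distance $\varepsilon$, with probability at least $1-\delta$, in time $\mathrm{poly}(m,\rho,e^\Lambda,1/\varepsilon,1/\delta)$.

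*Proof.* Extend $f$ and $g$ by zero to words of length at least $m$. Grouping the Hankel rows by length shows that the rank is at most $m\rho$. Let $\mathcal D$ be the law of a prefix of a random text, with length uniform in $\{0,\dots,m-1\}$. The next token, coded as $\pm1$, is a label as in Theorem 4(b).

Apply that theorem with accuracy $\varepsilon'=\varepsilon/(2m\Lambda)$, and generate text using $h$ in place of $f$. Coupling the two processes token by token bounds their distance by $m(\Lambda\varepsilon'/2+\varepsilon')\le\varepsilon$. ∎

### 5.4 Discussion & Limitations

Our bounds establish polynomial-time learnability, but they are far from practical. With the unoptimised parameters above, the degree in $t$ is in the hundreds.

The hypotheses are improper, since evaluating one requires solving a linear program. For a Boolean target, however, the final hypothesis is an error-free membership oracle. It can be handed to any noise-free learner to obtain that learner's representation.

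The proofs need bounded values and small rank over the reals. They do not cover automata over $\mathbb F_2$, or sparse polynomials over that field.

## 6 Related Work

Weighted automata were learned from exact queries by Bergadano and Varricchio [5] and by Beimel et al. [4], whose paper contains the applications to decision trees and disjoint DNF. Tzeng [26] learned probabilistic automata from exact probabilistic information. Tappler et al. [25] replaced exact queries by sampling for deterministic Markov decision processes and proved convergence in the limit. We follow their work in presenting an ideal learner first, and in using the terms refine query, compatibility and chaos.

Persistent noise was considered by Goldman, Kearns and Schapire [12] for restricted read-once formulas. The closest result to ours is by Ron and Rubinfeld [23], who learn deterministic automata at any fixed error rate below $1/2$ under the uniform distribution. They already replace repetition by comparing many different strings. Fourier methods handle decision trees under the uniform distribution, with persistent noise [16] and even agnostically [14]. That route offers no advantage for arbitrary distributions, where membership queries do not help agnostic learning [11]. Ye et al. [27] study experimentally how an $L^*$-type algorithm reacts to persistent noise.

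In exact learning, Angluin and Slonim [3] introduced randomly missing answers for monotone DNF and also treated some one-sided errors. Bshouty and Eiron [7] tolerate much higher rates of omission, and Bshouty and Owshanko [8] learn regular languages with omissions. An omission is visible to the learner, whereas a flipped answer is not. The algorithms for malicious errors [2,6] have running times that depend on the number of errors. They give no polynomial bound when a constant fraction of all words is corrupted.

Low-rank sequence models have been learned from fresh conditional samples [17,19] and from logit queries [13]. The use of linear programs to follow a word, together with a determinant potential, is close to the method of Golowich, Liu and Shetty [13], and we do not claim it as new. These algorithms rely on obtaining an accurate estimate at a query of their choice, which a frozen oracle does not permit.

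Several other ingredients are standard. Adding all suffixes of a counterexample follows Maler and Pnueli [20], and the telescoping in Lemma 4 follows Rivest and Schapire [22]. The updates of $\beta_w$ are perceptron steps. Lemma 8 uses the usual analysis of nuclear-norm regularisation [21], and estimating a low-rank matrix from one bit per entry was studied in [10]. Theorem 4 uses sample compression [18]. Our contributions are the refine query for arbitrary sets of words and the claiming of suffixes, which turns a guarantee for most words into an accurate run of one learner.

## 7 Conclusion

We showed that bounded real weighted automata remain learnable in polynomial time when each word can be sampled only once. In particular, decision trees, disjoint DNF and unambiguous automata can be identified exactly under persistent Massart noise of any rate below $1/2$. The algorithm estimates the queries of many learners jointly and keeps those queries nearly disjoint, so that one learner sees only accurate values.

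It remains open whether the polynomial can be made small, whether the method extends to tree automata, and whether automata over finite fields can be learned under persistent noise.
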